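# Corners and curvature of the gradient constraint: sharp regularity thresholds for second tangent sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Omega\subset\mathbb R^N$ be a bounded domain and $B=\{u\in W^{1,\infty}(\Omega) : |\nabla u|\le 1\}$. Bednarczuk, Pierre, Rouy and Sokołowski calculated the second tangent set $T''_B(u,v)$ under a hypothesis on the pair $(u,v)$. We determine how smooth a boundary point $u$ can be if their formula is to hold in every tangent direction, with or without its curvature term. Let $N\ge3$. If $D^2u$ is in the Lorentz space $L^{N-1,1}$, then some second tangent set at $u$ is empty, unless $|\nabla u|$ omits an interval $(1-\varepsilon,1)$. If $D^2u\in L^{N-1,2}$, then some second tangent set at $u$ is nonempty and is not a cone. Both second indices are optimal. In particular, for every $q>2$ there is a boundary point $u$ with $D^2u\in L^{N-1,q}$ near which $B$ coincides with $u+T'_B(u)$. For $N\ge2$, such points exist in $W^{2,p}$ exactly when $p<N-1$ or $p=N-1\ge3$.

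**Key-words:** tangent cone, second order tangent sets, gradient constraint, Lorentz spaces

## 1 Introduction

Pointwise bounds on the gradient occur in elastoplastic torsion and in control problems with state constraints. The second tangent sets of the admissible set enter the second order optimality conditions [4]. These conditions give no information in a direction where the second tangent set is empty, and they have no curvature term in a direction where it is a cone.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain. Put
$$L(u)=\|\nabla u\|_\infty,\qquad B=\{u\in W^{1,\infty}(\Omega) : L(u)\le1\}.$$
All tangent sets are taken in the norm of $W^{1,\infty}(\Omega)$. For $u\in B$, the tangent cone $T'_B(u)$ consists of those $v$ with $\operatorname{dist}(u+tv,B)=o(t)$ as $t\downarrow0$. The second tangent set $T''_B(u,v)$ consists of those $w$ with $\operatorname{dist}(u+tv+\frac{t^2}2w,B)=o(t^2)$. The outer set $T^2_B(u,v)\supset T''_B(u,v)$ is obtained by requiring this only along some sequence $t_n\downarrow0$. Since $\phi/\max\{1,L(\phi)\}\in B$ for every $\phi$,
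$$
\begin{aligned}
v\in T'_B(u)&\iff L(u+tv)\le1+o(t),\\
w\in T''_B(u,v)&\iff L(u+tv+\tfrac{t^2}2w)\le1+o(t^2).
\end{aligned}\tag{1}
$$
Set
$$Q_n=\{1-|\nabla u|^2\le\tfrac1n\},\qquad D_n=Q_n\cap\{2(\nabla u\cdot\nabla v)_-\le\tfrac1n\},$$
$$P''(u,v)=\{w\in W^{1,\infty}(\Omega) : \|1_{D_n}(|\nabla v|^2+\nabla u\cdot\nabla w)_+\|_\infty\to0\}.$$
This set contains $-L(v)^2u$, so it is never empty. We call $|\nabla v|^2$ the *curvature term*.

**Proposition 1.1 (Bednarczuk, Pierre, Rouy, Sokołowski [1])** *Let $u\in B$. Then $v\in T'_B(u)$ if and only if $\|1_{Q_n}(\nabla u\cdot\nabla v)_+\|_\infty\to0$. For such $v$ we have $T''_B(u,v)\subset P''(u,v)$, with equality if*
$$\|(1-|\nabla u|^2-2t\nabla u\cdot\nabla v)_-\|_\infty=o(t^2).\tag{H}$$

We ask how far this can be improved, by dropping (H) or by dropping the curvature term as well. Let $L(u)=1$. We say that

- $u$ has a *gap* if $\{1-\varepsilon<|\nabla u|<1\}$ is a null set for some $\varepsilon>0$;
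- $u$ has *property* (F) if $T''_B(u,v)=P''(u,v)$ for every $v\in T'_B(u)$;
- $u$ is a *corner* if $B=u+\{v\in T'_B(u) : L(v)\le2\}$.

If $u$ has a gap and $v\in T'_B(u)$, the left side of (H) vanishes for small $t$. So a gap implies (F). At a corner every tangent direction is feasible, (F) holds, and the curvature term can be deleted (Proposition 2.3). Since the pointwise constraint is a Euclidean ball, it is not evident that corners exist.

The answers are expressed in the Lorentz spaces $L^{p,q}$, $1<p<\infty$, $1\le q<\infty$, defined by
$$\|F\|_{L^{p,q}(A)}^q=\int_0^\infty\lambda^{q-1}\,|\{x\in A:|F|>\lambda\}|^{q/p}\,d\lambda .$$
They are Banach spaces under equivalent rearrangement invariant norms and increase with $q$. Moreover $L^{p,p}=L^p$, and on bounded sets $L^{p_2}\subset L^{p,q}\subset L^{p_1}$ for $p_1<p<p_2$; see [2].

**Theorem 1.1**

*(a) Let $L(u)=1$. Assume $D^2u\in L^{N-1,1}_{\rm loc}(\Omega)$ if $N\ge3$, and $\nabla u\in BV_{\rm loc}(\Omega)$ if $N=2$. If $u$ has no gap, then $T^2_B(u,v)=\emptyset$ for some $v\in T'_B(u)$. Hence (F) holds if and only if $u$ has a gap.*

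*(b) Let $N\ge3$ and $1<q<\infty$. There is $u$ with $L(u)=1$, $|\nabla u|<1$ a.e. and $D^2u\in L^{N-1,q}(\Omega)$ which has property (F).*

**Theorem 1.2**

*(a) Let $L(u)=1$. Assume $D^2u\in L^{N-1,2}_{\rm loc}(\Omega)$ if $N\ge3$, and $\nabla u\in BV_{\rm loc}(\Omega)$ if $N=2$. Then there is $v\in T'_B(u)$ such that*
$$L(u+tv)^2=1+t^2\qquad\text{for all }t\ge0.\tag{2}$$
*For this $v$, we have $\lambda u\in T''_B(u,v)$ if and only if $\lambda\le-1$. In particular $T''_B(u,v)$ is not a cone, and $u$ is not a corner.*

*(b) If $N\ge3$ and $2<q<\infty$, there is a corner $u$ with $D^2u\in L^{N-1,q}(\Omega)$. If $N=2$ and $0<\beta<1$, there is a corner $u$ with $\nabla u\in W^{\beta,1}(\Omega)$. In both cases one can have $|\nabla u|<1$ a.e.*

Second tangent sets to pointwise constraints were studied by Cominetti and Penot [5] and by Páles and Zeidan [13]. The role of almost active constraints goes back to Kawasaki [10]. Those descriptions concern one given direction. Here all directions are considered, and they must be gradients. It is this requirement that produces the thresholds.

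Several of our ingredients have predecessors.

- The corners we construct are spear vectors, in the sense of [9], of $W^{1,\infty}(\Omega)$ modulo constants.
- The condition in Proposition 2.2 is a stronger form of Farmer's chain criterion [7] for extreme points of Lipschitz balls.
- The fact that a gradient bound on a small set can control a function everywhere is familiar from supremal functionals [8]. Combining oscillations with Baire's theorem is a standard method for differential inclusions.
- The exponent $N-1$ is the classical threshold for the capacity of a segment. It also occurs in the examples with light segments in [3].
- The square sum in Lemma 5.1 is of the kind introduced by Dorronsoro [6].

To our knowledge Theorems 1.1 and 1.2 are new. The main point is the second index $2$, which capacity does not detect.

Parts (b) are proved in Sections 2 and 3, and parts (a) in Sections 4 and 5. We write $U(x,r)$ for open balls, and $\Sigma$ for the countable family of closed segments in $\Omega$ with distinct rational endpoints. Note that $L(\phi)$ is the supremum of $|\phi(y)-\phi(x)|/|y-x|$ over $[x,y]\in\Sigma$.

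## 2 Sufficient conditions for property (F) and for corners

**Proposition 2.1** *Let $u\in B$. Suppose that for every $\sigma\in\Sigma$ and $k\ge1$ there is a circular cylinder in $\Omega$, with axis $\sigma$ and radius less than $1/k$, on which the mean of $|\nabla u|$ exceeds $1-1/k$. Then $L(u)=1$ and $u$ has property (F).*

**Proof.** Clearly $L(u)=1$. Off $Q_n$ we have $1-|\nabla u|>1/(2n)$. So the complement of $Q_n$ occupies at most a fraction $2n/k$ of the $k$-th cylinder about $\sigma$. For $\phi\in W^{1,\infty}(\Omega)$, the mean of the axial derivative of $\phi$ over this cylinder tends, as $k\to\infty$, to the difference quotient of $\phi$ between the endpoints of $\sigma$. Hence
$$L(\phi)=\|1_{Q_n}\nabla\phi\|_\infty\qquad\text{for all }\phi\text{ and }n.\tag{3}$$

Let $v\in T'_B(u)$, $w\in P''(u,v)$ and $\phi_t=u+tv+\frac{t^2}2w$. For $t\le1$,
$$|\nabla\phi_t|^2\le1+2t\nabla u\cdot\nabla v+t^2(|\nabla v|^2+\nabla u\cdot\nabla w)+Ct^3 .$$
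Given $\varepsilon>0$, choose $k$ such that the bracket is at most $\varepsilon$ on $D_k$. On $Q_k\setminus D_k$ we have $2\nabla u\cdot\nabla v<-1/k$, so $|\nabla\phi_t|\le1$ there for $t\le t_0(k)$. For these $t$ and all $n\ge k$, (3) gives
$$L(\phi_t)^2\le1+2t\|1_{Q_n}(\nabla u\cdot\nabla v)_+\|_\infty+\varepsilon t^2+Ct^3 .$$
The second term tends to $0$ as $n\to\infty$. By (1), $w\in T''_B(u,v)$. The opposite inclusion is in Proposition 1.1. $\square$

**Proposition 2.2** *Let $u\in B$. If the variation of $u$ along every $\sigma\in\Sigma$ equals the length of $\sigma$, then $u$ is a corner.*

**Proof.** The derivative of $u$ along each $\sigma\in\Sigma$ is $\pm1$ a.e., so $L(u)=1$. If $\lambda<L(\phi)$, the derivative of $\phi$ along some $\sigma\in\Sigma$ exceeds $\lambda$ in modulus on a set of positive length. Therefore
$$\max_\pm L(\phi\pm su)=L(\phi)+s\qquad\text{for all }\phi\text{ and }s>0.$$

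Fix $v$ and put $h(a)=L(au+v)$. This function is convex and nonnegative, and the last identity shows that $|h'|=1$ wherever $h'$ exists. Thus $h(a)=|a-a_0|+b$ with $b\ge0$, and
$$L(u+tv)=|1-ta_0|+tb\qquad(t>0).$$
If $v\in T'_B(u)$, then $b\le a_0$ by (1), and $L(v)=h(0)=a_0+b$. If also $L(v)\le2$, then
$$L(u+v)=\max\{1-a_0+b,\ a_0+b-1\}\le1 .$$
Conversely, if $u+v\in B$, then $L(v)\le2$, and $v\in T'_B(u)$ by convexity. $\square$

**Proposition 2.3** *If $u$ is a corner, then (F) holds, and for every $v\in T'_B(u)$*
$$T''_B(u,v)=\{w\in W^{1,\infty}(\Omega):\|1_{D_n}(\nabla u\cdot\nabla w)_+\|_\infty\to0\}.$$
*In particular every second tangent set at $u$ is a cone.*

**Proof.** Choose $t_0>0$ with $t_0L(v)\le2$. For $0<t\le t_0$ we have $u+tv\in B$, that is,
$$1-|\nabla u|^2-2t\nabla u\cdot\nabla v\ge t^2|\nabla v|^2\quad\text{a.e.}$$
This gives (H), and also $t_0^2|\nabla v|^2\le(1+t_0)/n$ on $D_n$. Now apply Proposition 1.1. $\square$

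## 3 Points with property (F) and corners of $B$

If $N\ge3$, fix $q\in(1,\infty)$. Let $E$ be the Banach space of functions $u\in W^{1,1}(\mathbb R^N)$ which vanish off $\Omega$ and satisfy $D^2u\in L^{N-1,q}(\mathbb R^N)$. If $N=2$, fix $\beta\in(0,1)$, require $\nabla u\in W^{\beta,1}(\mathbb R^2)$ instead, and put $q=\infty$.

Let $X$ be the closure in $E$ of
$$X^0=\{u\in C_c^\infty(\Omega):L(u)<1\}.$$
Then $X\subset B$ is a complete metric space. Convergence in $X$ implies convergence in $W^{1,1}$, and hence uniform convergence, because all elements of $X$ are $1$-Lipschitz.

Given a closed segment $\sigma\subset\Omega$, we use orthonormal coordinates $(s,y)\in\mathbb R\times\mathbb R^{N-1}$ in which $\sigma=[0,\ell]\times\{0\}$. By $J$ we denote an open interval containing $[0,\ell]$ with $\bar J\times\{0\}\subset\Omega$. We fix $\chi\in C_c^\infty(\{|y|<1\})$ with $0\le\chi\le1$ and $\chi=1$ near $0$.

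**Lemma 3.1** *Let $0<\rho_1\le1$ and $0<\rho_{j+1}\le\rho_j/2$. For $j=1,\dots,K$ let*
$$\psi_j\in C_c^\infty(J\times\{|y|<\rho_j\}),\qquad|\nabla\psi_j|\le C_0\delta,\qquad|D^2\psi_j|\le C_0\delta/\rho_j,\tag{4}$$
*with supports in $\Omega$. Then $\psi=\sum_j\psi_j$ satisfies $\|\psi\|_E\le C\delta K^{1/q}$, where $C$ is independent of $\delta$, $K$ and the $\rho_j$.*

**Proof.** Let $N\ge3$. Put $\lambda_0=0$ and $\lambda_j=2C_0\delta/\rho_j$. Then $|D^2\psi|\le\lambda_K$ everywhere, and $|D^2\psi|\le\lambda_{j-1}$ where $|y|\ge\rho_j$. So $|\{|D^2\psi|>\lambda\}|\le C\rho_j^{N-1}$ for $\lambda_{j-1}<\lambda\le\lambda_j$, and
$$\|D^2\psi\|_{L^{N-1,q}}^q\le C\sum_j\lambda_j^q\rho_j^q\le CK\delta^q .$$
If $N=2$, then $\|\nabla\psi_j\|_{W^{\beta,1}}\le C\|\nabla\psi_j\|_{L^1}^{1-\beta}\|\nabla\psi_j\|_{W^{1,1}}^\beta\le C\delta\rho_j^{1-\beta}$, and we sum over $j$. $\square$

We first prescribe the normal derivatives on a segment. This takes $1/\delta$ steps of size $\delta$.

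**Lemma 3.2** *Let $u\in X^0$. Let $\nu$ be a smooth $\mathbb R^{N-1}$-valued function near $[0,\ell]$ with $\partial_su(s,0)^2+|\nu(s)|^2<1$ on $[0,\ell]$. Then $u$ is a limit in $X$ of functions $\tilde u\in X^0$ with*
$$\nabla\tilde u(s,0)=(\partial_su(s,0),\nu(s))\qquad(0\le s\le\ell).$$

**Proof.** Take $J$ so small that the strict inequality holds on $\bar J$. Choose $\theta\in C_c^\infty(J)$ with $0\le\theta\le1$ and $\theta=1$ on $[0,\ell]$. Put $b(s)=\theta(s)(\nu(s)-\nabla_yu(s,0))$. By convexity of the unit ball there is $\kappa>0$ with
$$|\nabla u(s,0)+\lambda(0,b(s))|\le1-\kappa\qquad(s\in\bar J,\ 0\le\lambda\le1).$$
Let $\delta=1/K$, $u_0=u$, and
$$u_j=u_{j-1}+\psi_j,\qquad\psi_j(s,y)=\delta\,\chi(y/\rho_j)\,b(s)\cdot y\qquad(1\le j\le K).$$
On the axis, $\nabla u_j=\nabla u+j\delta(0,b)$. We choose the radii successively, so small that (4) holds with $C_0$ depending only on $\chi$, and that $|\nabla u_{j-1}|\le1-\kappa/2$ on the support of $\psi_j$.

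If $C_0\delta<\kappa/2$, all $u_j$ belong to $X^0$. The function $u_K$ has the required gradient on $\sigma$. Finally, $\|u_K-u\|_E\le CK^{1/q-1}\to0$ as $K\to\infty$. $\square$

The tangential derivative cannot be moved in this way, because its mean is determined by the values of $u$. We change it by oscillations, which takes about $1/\delta^2$ steps.

**Lemma 3.3** *Let $q>2$, $\sigma\in\Sigma$ and $k\ge1$. Every $u\in X^0$ is a limit in $X$ of functions in $X^0$ whose variation along $\sigma$ exceeds $(1-1/k)\ell$.*

**Proof.** By Lemma 3.2, applied with $\nu=0$ to a slightly longer segment, we may assume that $\nabla_yu(s,0)=0$ for $s\in J$. Take $\theta$ as before. Starting from $u_0=u$, define $\omega_j(s)=\partial_su_j(s,0)$ and $u_j=u_{j-1}+\psi_j$, where
$$\psi_j(s,y)=\delta\rho_j\,\theta(s)\,(1-\omega_{j-1}(s)^2)\,\sin(s/\rho_j)\,\chi(y/\rho_j).$$
The normal derivatives remain zero on $J\times\{0\}$. We choose the radii successively, so the terms $O(\rho_j)$ below may depend on $u_{j-1}$. For small $\rho_j$, (4) holds with $C_0$ depending only on $\chi$.

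Let $C_1=1+\|\nabla\chi\|_\infty$ and $\delta\le1/(4C_1)$. If $u_{j-1}\in X^0$, then on the support of $\psi_j$
$$|\nabla u_j|\le|\omega_{j-1}|+C_1\delta(1-\omega_{j-1}^2)+O(\rho_j)\le\tfrac12(1+L(u_{j-1}))+O(\rho_j).$$
So $u_j\in X^0$ for small $\rho_j$.

On $[0,\ell]$ we have $\omega_j=\omega_{j-1}+\delta(1-\omega_{j-1}^2)\cos(s/\rho_j)+O(\rho_j)$. By the Riemann–Lebesgue lemma,
$$\int_0^\ell\omega_j^2\,ds-\int_0^\ell\omega_{j-1}^2\,ds\ \longrightarrow\ \frac{\delta^2}2\int_0^\ell(1-\omega_{j-1}^2)^2\,ds\qquad(\rho_j\to0).$$
As long as $\int_0^\ell(1-\omega_{j-1}^2)\,ds\ge\ell/k$, the Cauchy–Schwarz inequality allows us to make this increment at least $\delta^2\ell/(4k^2)$. Since $\int_0^\ell\omega_j^2\,ds\le\ell$, after $K\le4k^2/\delta^2$ steps we have
$$\int_0^\ell|\omega_K|\,ds\ge\int_0^\ell\omega_K^2\,ds>(1-1/k)\ell .$$
By Lemma 3.1, $\|u_K-u\|_E\le C_k\delta^{1-2/q}$, which tends to $0$ with $\delta$. $\square$

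The next theorem contains Theorems 1.1(b) and 1.2(b).

**Theorem 3.1** *The functions $u\in X$ with $L(u)=1$, $|\nabla u|<1$ a.e. and property (F) form a residual subset of $X$. If $q>2$, which includes the case $N=2$, the corners also form a residual subset of $X$.*

**Proof.** Fix $\sigma\in\Sigma$ and $k\ge1$, and consider three subsets of $X$.

The set where $|\{|\nabla u|=1\}|<1/k$ contains $X^0$, so it is dense. Its complement is closed, by Fatou's lemma applied along a subsequence whose gradients converge a.e.

The set where the cylinder condition of Proposition 2.1 holds for $(\sigma,k)$ is open. To see that it is dense, let $u\in X^0$ and $\max\{L(u),1-1/k\}<\lambda<1$. Apply Lemma 3.2 with $\nu=(\lambda^2-\partial_su(s,0)^2)^{1/2}\nu_0$, where $\nu_0$ is a fixed unit vector. The approximating functions are smooth and have $|\nabla\tilde u|=\lambda$ on $\sigma$, so they satisfy the condition.

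The set where the variation along $\sigma$ exceeds $(1-1/k)\ell$ is open, since variation is lower semicontinuous under uniform convergence. If $q>2$, it is dense by Lemma 3.3.

Intersect over all $(\sigma,k)$ and apply Propositions 2.1 and 2.2. $\square$

## 4 Empty second tangent sets to $B$

In this section and the next, $q\in\{1,2\}$. We write $\|D^2u\|_{q,A}$ for $\|D^2u\|_{L^{N-1,q}(A)}$ if $N\ge3$, and for the total variation $|D^2u|(A)$ if $N=2$. Put
$$u_{x,r}(z)=\frac{u(x+rz)-u(x)}r .$$
We call $x$ *regular* if $u$ is differentiable at $x$, if $x$ is a Lebesgue point of $\nabla u$ with value $\nabla u(x)$, and if $\|D^2u_{x,r}\|_{q,U(0,R)}\to0$ as $r\to0$ for every $R$.

**Lemma 4.1** *Let $u\in B$, and let $\|D^2u\|_{q,A}$ be finite for compact $A\subset\Omega$. Then almost every point is regular. If $S_1\supset S_2\supset\cdots$ are subsets of $\Omega$ of positive measure, there are regular points $x_k\in S_k$ which are the centres of pairwise disjoint closed balls in $\Omega$.*

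**Proof.** The set function $\mu(A)=\|D^2u\|_{q,A}^{N-1}$ satisfies $\sum\mu(A_i)\le\mu(\bigcup A_i)$ for disjoint sets. For $N=2$ it is a measure. For $N\ge3$ this is Minkowski's integral inequality with exponent $(N-1)/q\ge1$. By scaling,
$$\|D^2u_{x,r}\|_{q,U(0,R)}^{N-1}=r^{-1}\mu(U(x,Rr)).$$

Let $\Omega'\Subset\Omega$ be open and let $\delta,\rho>0$. By Vitali's lemma, the points of $\Omega'$ with $\limsup_{r\to0}r^{-1}\mu(U(x,r))>\delta$ are covered by balls $U(x_i,5r_i)$, where the $U(x_i,r_i)\subset\Omega'$ are disjoint, $r_i<\rho$ and $\mu(U(x_i,r_i))>\delta r_i$. The outer measure of this set is at most $C\rho^{N-1}\mu(\Omega')/\delta$. Since $\rho$ is arbitrary, it is zero. This proves the first assertion.

For the second, choose distinct regular points $x_k\in S_k$. Pass to a convergent subsequence which omits its limit, and renumber. We still have $x_k\in S_k$, and each point is isolated from the others. $\square$

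**Proof of Theorem 1.1(a).** Apply Lemma 4.1 with $q=1$ and $S_k=\{1-4^{-k}<|\nabla u|<1\}$. Put
$$g_k=\nabla u(x_k),\qquad e_k=g_k/|g_k|,\qquad\delta_k=(1-|g_k|)/2 .$$

Fix $k$. Let $Z=(-1,1)^N$ be a cube with first axis $e_k$, and let $f=\nabla u_{x_k,r}-g_k$. For $N\ge3$ we use Stein's inequality [14]: on a cube in $\mathbb R^{N-1}$,
$$\|\varphi\|_\infty\le C(\|\varphi\|_{L^1}+\|\nabla\varphi\|_{L^{N-1,1}}).$$
Apply it to the slices $f(h,\cdot)$ and integrate in $h$. Hölder's inequality in $h$, applied to the distribution functions of the slices, gives
$$\int_{-1}^1\|f(h,\cdot)\|_\infty\,dh\le C\big(\|f\|_{L^1(Z)}+\|D^2u_{x_k,r}\|_{1,Z}\big).$$
For $N=2$ the same inequality follows from the slicing of $BV$ functions. The right side tends to $0$ with $r$.

Hence we can choose $r_k$, with the balls $\bar U(x_k,r_k)\subset\Omega$ pairwise disjoint, and sets $G_k\subset(-r_k/8,r_k/8)$ of positive measure, such that
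$$|\nabla u(x)-g_k|\le\delta_k\quad\text{for a.e. }x\in U(x_k,r_k)\text{ with }e_k\cdot(x-x_k)\in G_k .$$
Define
$$\psi_k(x)=\min\Big\{(r_k-|x-x_k|)_+\,,\ \frac{r_k}2+\Big(1+\frac1k\Big)\int_0^{e_k\cdot(x-x_k)}1_{G_k}(h)\,dh\Big\}.$$
The second entry lies in $[r_k/4,3r_k/4]$. So $\psi_k$ vanishes off $U(x_k,r_k)$ and equals the second entry on $U(x_k,r_k/8)$. Thus $A_k=\{|\nabla\psi_k|>1\}$ has positive measure, and a.e. on $A_k$
$$\nabla\psi_k=(1+1/k)e_k,\qquad1-3\delta_k\le e_k\cdot\nabla u\le|\nabla u|\le1-\delta_k .$$

Put $v=-u+\sum_k\psi_k\in W^{1,\infty}(\Omega)$. On $Q_n\setminus\bigcup A_k$ we have $\nabla u\cdot\nabla v\le1/n$. On $Q_n\cap A_k$ we have $\nabla u\cdot\nabla v\le1/n+1/k$, and this set is null for $n>1/\delta_k$. By Proposition 1.1, $v\in T'_B(u)$.

For $0<t<1$, evaluating $e_k\cdot\nabla(u+tv)$ on $A_k$ gives
$$L(u+tv)\ge(1-t)(1-3\delta_k)+t(1+1/k)\ge1+t/k-3\cdot4^{-k}.$$
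Choosing $k$ with $2^{-k}\le t<2^{1-k}$, we obtain
$$L(u+tv)\ge1+\frac t{1+\log_2(1/t)}-3t^2 .$$
Therefore $t^{-2}\operatorname{dist}(u+tv,B)\to\infty$, and $T^2_B(u,v)=\emptyset$. Since $P''(u,v)\neq\emptyset$, (F) fails. $\square$

## 5 Second tangent sets to $B$ which are not cones

For $\tau\in\mathbb R^N$ and $|\omega|\le|\tau|$ put
$$\Phi(\tau,\omega)=(|\tau|^2-\omega_+^2)^{1/2}.$$
This function is positively homogeneous and concave in $\omega$, and
$$\tfrac12|\tau|\le\Phi(\tau,\omega)+\tfrac12\omega\le\tfrac32|\tau| .\tag{5}$$
Moreover,
$$\tau\mapsto\Phi(\tau,m\cdot\tau)\quad\text{is convex whenever }|m|\le1.\tag{6}$$
Indeed, if $m$ points along the first axis and $\tau=(\tau_1,\tau')$, it is the Euclidean norm of $\big(|\tau'|,(\tau_1)_-,(1-|m|^2)^{1/2}(\tau_1)_+\big)$, whose entries are nonnegative and convex.

For a function $u$ which is $1$-Lipschitz on a ball, define the cost
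$$c(x,y)=\Phi(y-x,u(y)-u(x)).$$
The next lemma says that, when the Hessian is small, a chain of steps is not much cheaper than the direct step.

**Lemma 5.1** *For every $\varepsilon>0$ there is $\eta=\eta(N,\varepsilon)>0$ with the following property. Let $u$ be $1$-Lipschitz on $U(0,9)$ with $\|D^2u\|_{2,U(0,9)}\le\eta$. Let $|e|=1$, and let $0=z_0,z_1,\dots,z_n=e$ be points of $\bar U(0,4)$. Then*
$$\sum_{i=1}^nc(z_{i-1},z_i)\ge c(0,e)-\varepsilon .$$

**Proof.** $1^\circ$. *Reduction to a curve.* For a fixed chain, both sides are continuous under uniform convergence of $u$. By mollification we may assume that $u$ is smooth on $U(0,8)$ and that $\|D^2u\|_{2,U(0,8)}\le C\eta$.

For Lipschitz curves $\gamma$ from $0$ to $e$ in $\bar U(0,4)$ put
$$\mathcal I(\gamma)=\int\Phi(\dot\gamma,\nabla u(\gamma)\cdot\dot\gamma)\,ds .$$
By concavity in $\omega$, the cost of the chain is at least the value of $\mathcal I$ on the corresponding polygon. Adding $\frac12\nabla u(\gamma)\cdot\dot\gamma$ to the integrand changes $\mathcal I$ by a constant. By (5) and (6), the new integrand is continuous, convex in $\dot\gamma$, and lies between $\frac12|\dot\gamma|$ and $\frac32|\dot\gamma|$. So the direct method gives a minimizer $\gamma:[0,\ell]\to\bar U(0,4)$, which we parametrize by arc length. Comparing each subarc with its chord, we get
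$$|s-s'|\le3|\gamma(s)-\gamma(s')|,\qquad\ell\le3 .\tag{7}$$
It remains to show that $\mathcal I(\gamma)\ge c(0,e)-\varepsilon$.

$2^\circ$. *The case $N=2$.* The inequality of Meyers and Ziemer [11] states that $\int|f|\,d\mu\le CM\|\nabla f\|_{L^1}$ for $f\in C_c^\infty(\mathbb R^2)$, provided $\mu(U(x,r))\le Mr$ for all balls. By (7), arc length on $\gamma$ satisfies this with $M=6$. Let $g$ be the mean of $\nabla u$ on $U(0,8)$. A cut-off and Poincaré's inequality give
$$\int_0^\ell|\nabla u(\gamma)-g|\,ds\le C\eta,\qquad\text{hence}\qquad|u(e)-u(0)-g\cdot e|\le C\eta .$$
For $|\tau|=1$ we have $|\Phi(\tau,\omega)-\Phi(\tau,\omega')|\le(2|\omega-\omega'|)^{1/2}$. By (6) and Jensen's inequality,
$$\mathcal I(\gamma)\ge\Phi(e,g\cdot e)-C\sqrt\eta\ge c(0,e)-C'\sqrt\eta .$$

$3^\circ$. *A square sum.* From now on $N\ge3$. Fix $p_0$ with $N/2<p_0<N-1$. Let $I$ range over the dyadic subintervals of $[0,\ell]$, and let $x_I$ be the image under $\gamma$ of the midpoint of $I$. Put
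$$U_I=U(x_I,|I|),\qquad F_I=\Big(\frac1{|U_I|}\int_{U_I}|D^2u|^{p_0}\Big)^{1/p_0},\qquad b_I=|I|F_I .$$
We claim that
$$\sum_I|I|\,b_I^2\le C\eta^2 .\tag{8}$$

Let $H=\big(\mathcal M(1_{U(0,8)}|D^2u|^{p_0})\big)^{1/p_0}$, where $\mathcal M$ is the uncentred maximal operator. The map $D^2u\mapsto H$ is of weak type $(p_0,p_0)$ and is bounded on $L^\infty$. By the Marcinkiewicz theorem for Lorentz spaces [2], $\|H\|_{L^{N-1,2}}\le C\eta$.

Given $\lambda>0$, let $I_1,I_2,\dots$ be the maximal dyadic intervals with $F_I>\lambda$. By (7), the balls $U(x_{I_j},|I_j|/6)$ are disjoint, and they lie in $\{H>\lambda\}$. So
$$\sum_j|I_j|^N\le C|\{H>\lambda\}|,\qquad\sum_j|I_j|\le3 .$$
Put $\vartheta=2/(N-1)\le1$, so that $3=(1-\vartheta)+N\vartheta$. Summing over descendants and using Hölder's inequality, we find
$$\sum_{F_I>\lambda}|I|^3\le\frac43\sum_j|I_j|^3\le C|\{H>\lambda\}|^{2/(N-1)} .$$
Multiply by $2\lambda$ and integrate in $\lambda$. The result is $\sum_I|I|^3F_I^2\le C\|H\|_{L^{N-1,2}}^2$, which proves (8).

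$4^\circ$. *One dyadic step.* Let $P_I=(\tau_I,\omega_I)$ be the mean of $(\dot\gamma,(u\circ\gamma)')$ over $I$. It belongs to $\Gamma=\{|\omega|\le|\tau|\le1\}$. Let $I_\pm$ be the halves of $I$, and let $m$ be the mean of $\nabla u$ on $U_I$, so that $|m|\le1$. Since $p_0>N/2$, the inequalities of Morrey and Poincaré bound the oscillation of $u(x)-m\cdot x$ on $U_I$ by $C|I|^2F_I$. Therefore
$$r_\pm:=\omega_{I_\pm}-m\cdot\tau_{I_\pm}\quad\text{satisfy}\quad|r_\pm|\le Cb_I .$$

Fix $\kappa>0$ and put $\Psi=(\kappa^2+\Phi^2)^{1/2}$. The derivative $\Psi_\omega=-\omega_+/\Psi$ is Lipschitz along all segments contained in $\Gamma$, with a constant depending only on $\kappa$. Let $P^0_\pm=(\tau_{I_\pm},m\cdot\tau_{I_\pm})$, and let $P^0$ be their midpoint. The segments $[P^0_\pm,P_{I_\pm}]$, $[P^0,P_I]$ and $[P^0_-,P^0_+]$ lie in $\Gamma$. With $d_I=|\tau_{I_+}-\tau_{I_-}|$, Taylor's formula gives
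$$\Psi(P_{I_\pm})=\Psi(P^0_\pm)+r_\pm\Psi_\omega(P^0)+O_\kappa(b_I^2+b_Id_I),$$
$$\Psi(P_I)=\Psi(P^0)+\tfrac12(r_++r_-)\Psi_\omega(P^0)+O_\kappa(b_I^2).$$
By (6), $\Psi(P^0)\le\frac12(\Psi(P^0_+)+\Psi(P^0_-))$. The terms linear in $r_\pm$ cancel, and we obtain
$$\tfrac12\big(\Psi(P_{I_+})+\Psi(P_{I_-})\big)\ge\Psi(P_I)-C_\kappa(b_I^2+b_Id_I).\tag{9}$$

$5^\circ$. *Summation.* Bessel's inequality for the Haar system gives $\sum_I|I|d_I^2\le4\int_0^\ell|\dot\gamma|^2ds\le12$. Multiply (9) by $|I|$ and sum over the first $k$ generations. The sum telescopes, and the errors are controlled by (8) and the Cauchy–Schwarz inequality. Dyadic means converge a.e., so letting $k\to\infty$ yields
$$\int_0^\ell\Psi(\dot\gamma,(u\circ\gamma)')\,ds\ge\ell\,\Psi(P_{[0,\ell]})-C_\kappa(\eta^2+\eta).$$
Now $\Phi\le\Psi\le\Phi+\kappa$ and $\ell\,\Phi(P_{[0,\ell]})=c(0,e)$. Hence
$$\mathcal I(\gamma)\ge c(0,e)-3\kappa-C_\kappa(\eta^2+\eta).$$
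Take $\kappa=\varepsilon/6$, and then $\eta$ small. $\square$

**Proof of Theorem 1.2(a).** Apply Lemma 4.1 with $q=2$ and $S_k=\{|\nabla u|>1-1/k\}$. It gives regular points $x_k\in S_k$ and disjoint balls $V_k=\bar U(x_k,r_k)\subset\Omega$. On $V_k$ put
$$\tilde c(x,y)=c(x,y)+\tfrac12(u(y)-u(x)),\qquad d_k(y)=\inf\sum_i\tilde c(z_{i-1},z_i),$$
where the infimum is over finite chains in $V_k$ from $x_k$ to $y$. This is the usual distance formula for a maximal subsolution of a Hamilton–Jacobi inequality [12]. By (5),
$$\tfrac12|y-x_k|\le d_k(y)\le\tfrac32|y-x_k|,\qquad d_k(y)-d_k(x)\le\tilde c(x,y).$$
The function $\psi_k=\min\{d_k-r_k/4,0\}$ is $\frac32$-Lipschitz and vanishes for $|y-x_k|\ge r_k/2$. Extend it by zero and put
$$v=-\tfrac12u+\sum_k\psi_k\in W^{1,\infty}(\Omega).$$

*Upper bound in (2).* Since $\tilde c\ge0$, we have $v(y)-v(x)\le c(x,y)$ for $x,y\in V_k$. So for $t\ge0$
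$$(u+tv)(y)-(u+tv)(x)\le(u(y)-u(x))_++t\,c(x,y)\le\sqrt{1+t^2}\,|y-x| .$$
Almost everywhere off the balls, $|\nabla(u+tv)|\le|1-t/2|\le\sqrt{1+t^2}$. Thus $L(u+tv)^2\le1+t^2$.

*Lower bound in (2).* The case $t=0$ is clear. Let $t=\tan\alpha$ with $0<\alpha<\pi/2$, and choose $k$ with $|\nabla u(x_k)|\ge\cos\alpha$. Since $N\ge2$, there is a unit vector $e$ with $\nabla u(x_k)\cdot e=\cos\alpha$.

Let $y=x_k+re$ with $9r<r_k$. Then $d_k(y)<r_k/4$, so $v(y)-v(x_k)$ is the infimum of $\sum c$ over chains in $V_k$ from $x_k$ to $y$. A chain which leaves $\bar U(x_k,4r)$ has $\sum\tilde c>2r>\tilde c(x_k,y)$ and can be ignored. Lemma 5.1, applied to $u_{x_k,r}$, gives
$$v(y)-v(x_k)\ge c(x_k,y)-o(r)=r\sin\alpha-o(r).$$
Since $u(y)-u(x_k)=r\cos\alpha+o(r)$, we get $L(u+tv)\ge\cos\alpha+t\sin\alpha=\sqrt{1+t^2}$.

This proves (2), and $v\in T'_B(u)$ by (1). By homogeneity, for small $t$,
$$L(u+tv+\tfrac{t^2}2\lambda u)^2=(1+\tfrac{t^2}2\lambda)^2+t^2=1+(\lambda+1)t^2+O(t^4).$$
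So $\lambda u\in T''_B(u,v)$ if and only if $\lambda\le-1$. By Proposition 2.3, $u$ is not a corner. $\square$

In the Sobolev scale our results take the following form.

**Theorem 5.1** *Let $N\ge2$ and $1\le p\le\infty$, and consider the functions $u\in W^{1,\infty}(\Omega)\cap W^{2,p}(\Omega)$ with $L(u)=1$.*

*(i) One of them has property (F) and no gap if and only if $N\ge3$ and $p\le N-1$.*

*(ii) One of them is a corner if and only if $p<N-1$ or $p=N-1\ge3$. In all other cases, each of them has a tangent direction satisfying (2).*

**Proof.** If $N=2$, then $\nabla u\in BV$, and parts (a) of Theorems 1.1 and 1.2 apply.

Let $N\ge3$. If $p>N-1$, then $L^p\subset L^{N-1,1}\subset L^{N-1,2}$, and parts (a) apply again. If $p<N-1$, then $L^{N-1,3}\subset L^p$, and parts (b) apply. The functions they provide have no gap, since $L(u)=1$ and $|\nabla u|<1$ a.e.

If $p=N-1$, then $L^p=L^{N-1,q}$ with $q=N-1>1$, so Theorem 1.1(b) applies. For $N=3$ we have $q=2$ and use Theorem 1.2(a). For $N\ge4$ we have $q>2$ and use Theorem 1.2(b). $\square$

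**Remark 5.1** For $N\ge3$ and $1<q\le2$, the typical element of $X$ lies between the two thresholds. There the formula of [1] holds in every tangent direction, but its curvature term cannot be deleted. This is the situation for $H^2$ in dimension three.

**Remark 5.2** The functions of Section 3 belong to $H^1_0(\Omega)$. The directions constructed in Sections 4 and 5 belong to $H^1_0(\Omega)$ whenever $u$ does. So the results also hold for the torsion constraint $B\cap H^1_0(\Omega)$, with tangent sets taken in the $W^{1,\infty}$ norm. We make no claim about tangent sets in the $H^1$ norm.
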